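# A Short Proof of the Optimality Theorem for Weakly Robust Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the necessary optimality theorem of Kuroiwa and Lee for weakly robust efficient solutions of an uncertain multiobjective optimization problem. It uses only Fermat's rule, the mean value theorem and compactness. The assumptions are those used in the original proof: the uncertainty sets are convex and compact, the data and their gradients in the decision variable are jointly continuous, and the data are concave in the uncertain parameter for all decisions near the solution. Two examples show that concavity at the solution alone, or continuity of the gradients in the decision variable alone, is not enough. We also deduce conditions with positive objective multipliers for properly robust efficient solutions under a constraint qualification.

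*Mathematics Subject Classification.* 90C29, 90C46.

*Key words.* Robust multiobjective optimization, Fritz John conditions, Karush–Kuhn–Tucker conditions, active gradients.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathrm{co}(A)$ for the convex hull of a set $A$, and $\nabla_1$ for the gradient in the first variable. If $A$ is nonempty and convex, then $\alpha A+\beta A=(\alpha+\beta)A$ for all $\alpha,\beta\ge 0$.

The problem studied here is

$$
\text{(UMP)}\qquad
\begin{array}{ll}
\text{minimize} & (f_1(x,u_1),\dots,f_l(x,u_l))\\
\text{subject to} & g_j(x,v_j)\le 0,\quad j=1,\dots,m,
\end{array}
$$

with decision variable $x\in\mathbb R^n$. The parameters $u_i$ and $v_j$ are only known to lie in nonempty convex compact sets $\mathcal U_i\subset\mathbb R^p$ and $\mathcal V_j\subset\mathbb R^q$. Except in Example 3.5, we always assume:

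**(A)** The functions $f_i$ and $g_j$ are differentiable in $x$. Moreover, $f_i,\nabla_1f_i$ are continuous on $\mathbb R^n\times\mathcal U_i$, and $g_j,\nabla_1g_j$ are continuous on $\mathbb R^n\times\mathcal V_j$.

The worst-case objectives and the robust feasible set are

$$
\psi_i(x)=\max_{u\in\mathcal U_i}f_i(x,u),\qquad
F=\{x\mid g_j(x,v)\le0\ \text{ for all } j \text{ and all } v\in\mathcal V_j\}.
$$

Following [6], we call $\bar x\in F$ a *weakly robust efficient solution* if no $x\in F$ satisfies $\psi_i(x)<\psi_i(\bar x)$ for all $i$. We call it a *properly robust efficient solution* if there is $M>0$ such that, whenever $x\in F$ and $\psi_i(x)<\psi_i(\bar x)$, some index $r$ satisfies

$$
\psi_i(\bar x)-\psi_i(x)\le M\big(\psi_r(x)-\psi_r(\bar x)\big).
$$

Kuroiwa and Lee [6, Theorem 3.7] proved that a weakly robust efficient solution $\bar x$ satisfies a multiplier rule involving just one parameter value for each function. Their proof uses (A) and the following condition.

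**(C)** For every $x$ in a neighborhood of $\bar x$, each $f_i(x,\cdot)$ is concave on $\mathcal U_i$ and each $g_j(x,\cdot)$ is concave on $\mathcal V_j$.

The hypotheses are worded more loosely in [6]. The statement there mentions concavity only at $\bar x$, although the proof applies it at the points $\bar x+td$. Likewise, the joint continuity of the gradients is explicit only in [6, Lemma 3.4], on which the proof depends. Examples 3.4 and 3.5 show that the statement is false under either weaker reading. Remark 3.2 gives what remains true without (C).

The argument in [6], modeled on [4], combines Danskin's formula for directional derivatives [2], the convex version of Gordan's alternative, and a minimax theorem. It is carried out twice, according to whether some constraint is active. Later nonsmooth results, such as [1, 8, 11], rest on the calculus of Clarke or limiting subdifferentials.

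In this paper, we prove the theorem without any of these tools and without distinguishing cases. We choose the multipliers and the parameters together so as to make the gradient of the Lagrangian as short as possible, and we show that this shortest vector is zero. The functions $\psi_i$ are never differentiated.

The individual ideas have precedents. The multiplier rule with several parameter values per function goes back to John [5]. Lemma 2.2 is the compactness argument behind one inequality in Danskin's formula. The shortest convex combination of active gradients is the classical steepest descent device for minimax problems [3]. A version of Lemma 2.1 for Clarke subgradients is due to Lee and Son [8], and the argument by Fermat's rule appears, in critical point theory, in [9, Section 13.4]. Our contribution is to reduce the whole theorem to these elementary steps.

## 2. Active gradients at robust efficient solutions

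Fix $\bar x\in F$. To treat objectives and constraints alike, put

$$
h_i=f_i-\psi_i(\bar x),\quad W_i=\mathcal U_i\quad(i=1,\dots,l),\qquad
h_{l+j}=g_j,\quad W_{l+j}=\mathcal V_j\quad(j=1,\dots,m).
$$

Then

$$
h_k(\bar x,w)\le0\qquad\text{for all } k \text{ and all } w\in W_k. \tag{1}
$$

The sets of *active gradients*

$$
A_k=\{\nabla_1h_k(\bar x,w)\mid w\in W_k,\ h_k(\bar x,w)=0\},\qquad k=1,\dots,l+m,
$$

are compact by (A), and $A_1,\dots,A_l$ are nonempty.

**Lemma 2.1.** *If* (C) *holds, then each $A_k$ is convex.*

*Proof.* Let $w_0,w_1\in W_k$ satisfy $h_k(\bar x,w_0)=h_k(\bar x,w_1)=0$, and let $w_s=(1-s)w_0+sw_1$ with $s\in[0,1]$. By (C),

$$
\rho(x):=h_k(x,w_s)-(1-s)h_k(x,w_0)-s\,h_k(x,w_1)\ge0
$$

near $\bar x$, while $\rho(\bar x)=h_k(\bar x,w_s)\le0$ by (1). So $h_k(\bar x,w_s)=0$, and $\bar x$ is a local minimizer of $\rho$. Hence $\nabla\rho(\bar x)=0$, that is,

$$
(1-s)\nabla_1h_k(\bar x,w_0)+s\nabla_1h_k(\bar x,w_1)=\nabla_1h_k(\bar x,w_s)\in A_k.\qquad\blacksquare
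$$

**Lemma 2.2.** *If $\bar x$ is a weakly robust efficient solution, then for every $z\in\mathbb R^n$ there is $a\in\bigcup_kA_k$ with $\langle a,z\rangle\le0$.*

*Proof.* Each point $x_\nu=\bar x-z/\nu$, $\nu=1,2,\dots$, either lies outside $F$ or satisfies $\psi_i(x_\nu)\ge\psi_i(\bar x)$ for some $i$. Thus $h_{k_\nu}(x_\nu,w_\nu)\ge0$ for some $k_\nu$ and some $w_\nu\in W_{k_\nu}$. Pass to a subsequence along which $k_\nu=k$ is constant and $w_\nu\to w\in W_k$. By continuity and (1), $h_k(\bar x,w)=0$, so $a:=\nabla_1h_k(\bar x,w)\in A_k$.

Since $h_k(x_\nu,w_\nu)\ge0\ge h_k(\bar x,w_\nu)$, the mean value theorem gives a point $\xi_\nu$ on the segment $[\bar x,x_\nu]$ with $\langle\nabla_1h_k(\xi_\nu,w_\nu),z\rangle\le0$. Letting $\nu\to\infty$, we get $\langle a,z\rangle\le0$. ∎

## 3. Robust optimality conditions

Let $J_1(\bar x)=\{j\mid A_{l+j}\ne\emptyset\}$ be the set of active constraints. In our notation, the extended Mangasarian–Fromovitz constraint qualification of [6] reads:

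**(EMFCQ)** There is $d\in\mathbb R^n$ such that $\langle a,d\rangle<0$ for all $j\in J_1(\bar x)$ and all $a\in A_{l+j}$.

We now prove [6, Theorem 3.7]. We also record that the $\bar u_i$ are worst-case parameters, which is implicit in the original proof.

**Theorem 3.1.** *Let $\bar x$ be a weakly robust efficient solution of* (UMP), *and assume* (A) *and* (C). *Then there are parameters $\bar u_i\in\mathcal U_i$, $\bar v_j\in\mathcal V_j$ and nonnegative numbers $\lambda_1,\dots,\lambda_l,\mu_1,\dots,\mu_m$, not all zero, such that*

$$
\sum_{i=1}^l\lambda_i\nabla_1f_i(\bar x,\bar u_i)+\sum_{j=1}^m\mu_j\nabla_1g_j(\bar x,\bar v_j)=0, \tag{2}
$$

$$
f_i(\bar x,\bar u_i)=\psi_i(\bar x)\quad\text{and}\quad \mu_jg_j(\bar x,\bar v_j)=0\qquad\text{for all } i,j. \tag{3}
$$

*If* (EMFCQ) *also holds, then $\lambda_1,\dots,\lambda_l$ are not all zero.*

*Proof.* Let $K=\{k\mid A_k\neq\emptyset\}$ and

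$$
S=\Big\{\sum_{k\in K}\alpha_ka_k\ \Big|\ a_k\in A_k,\ \alpha_k\ge0,\ \sum_{k\in K}\alpha_k=1\Big\}.
$$

This set contains every $A_k$. It is compact because the $A_k$ are compact, and convex because they are convex (Lemma 2.1).

Let $z$ be a point of $S$ of least norm. Lemma 2.2 gives $a\in S$ with $\langle a,z\rangle\le0$. The function $t\mapsto\|z+t(a-z)\|^2$ attains its minimum over $[0,1]$ at $t=0$, so $\langle a-z,z\rangle\ge0$. Therefore

$$
\|z\|^2\le\langle a,z\rangle\le0,
$$

and $0\in S$.

Write $0=\sum_{k\in K}\alpha_k\nabla_1h_k(\bar x,w_k)$ as in the definition of $S$, with $h_k(\bar x,w_k)=0$. For $k\notin K$, take $\alpha_k=0$ and any $w_k\in W_k$. Then $(\lambda_i,\bar u_i)=(\alpha_i,w_i)$ and $(\mu_j,\bar v_j)=(\alpha_{l+j},w_{l+j})$ satisfy (2) and (3).

If all $\lambda_i$ vanish, then $0$ is a convex combination of vectors from the sets $A_{l+j}$, $j\in J_1(\bar x)$. Under (EMFCQ) this is impossible, since each such vector has negative inner product with $d$. ∎

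**Remark 3.2.** Condition (C) served only to make the sets $A_k$ convex. Without it, we can define $S$ using $B_k=\mathrm{co}(A_k)$ in place of $A_k$, since the convex hull of a compact subset of $\mathbb R^n$ is compact [10, Theorem 17.2]. The same argument gives $0\in S$. Thus, under (A) alone, every weakly robust efficient solution satisfies

$$
0\in\sum_{i=1}^l\lambda_iB_i+\sum_{j\in J_1(\bar x)}\mu_jB_{l+j} \tag{4}
$$

with nonnegative multipliers, not all zero. Under (EMFCQ) some $\lambda_i$ is again positive, because the inequality $\langle a,d\rangle<0$ passes from $A_{l+j}$ to $B_{l+j}$.

We turn to properly robust efficient solutions. Inequality (5) below is a form of the scalarization from [7] used in [6]. We verify it directly.

**Theorem 3.3.** *Let $\bar x$ be a properly robust efficient solution of* (UMP), *and assume* (A) *and* (EMFCQ). *Then* (4) *holds with all $\lambda_i>0$ and all $\mu_j\ge0$. If* (C) *is also assumed, then* (2) *and* (3) *hold with such multipliers for some $\bar u_i\in\mathcal U_i$ and $\bar v_j\in\mathcal V_j$.*

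*Proof.* Put $\varepsilon=1/(lM)$. For $x\in F$, let $\delta_i=\psi_i(x)-\psi_i(\bar x)$ and $P=\max_i\delta_i$. Proper efficiency gives $P\ge0$ and $\delta_i\ge-MP$ for every $i$. Hence

$$
\max_r\Big(\delta_r+\varepsilon\sum_{i=1}^l\delta_i\Big)\ge P-\varepsilon lMP=0. \tag{5}
$$

Keep the constraints, and replace the objectives by

$$
\tilde f_r(x,u)=f_r(x,u_r)+\varepsilon\sum_{i=1}^lf_i(x,u_i),\qquad u\in\mathcal U_1\times\dots\times\mathcal U_l,\quad r=1,\dots,l.
$$

The worst-case value of $\tilde f_r$ is $\psi_r+\varepsilon\sum_i\psi_i$. By (5), $\bar x$ is a weakly robust efficient solution of the new problem.

A point $u$ maximizes $\tilde f_r(\bar x,\cdot)$ exactly when each $u_i$ maximizes $f_i(\bar x,\cdot)$. So the active gradients of $\tilde f_r$ lie in the convex set $B_r+\varepsilon\sum_iB_i$. After rescaling, Remark 3.2 gives $\theta_r\ge0$ with $\sum_r\theta_r=1$ and $\mu_j\ge0$ such that

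$$
0\in\sum_{r=1}^l\theta_r\Big(B_r+\varepsilon\sum_{i=1}^lB_i\Big)+\sum_{j\in J_1(\bar x)}\mu_jB_{l+j}
=\sum_{i=1}^l(\theta_i+\varepsilon)B_i+\sum_{j\in J_1(\bar x)}\mu_jB_{l+j}.
$$

Take $\lambda_i=\theta_i+\varepsilon$. Under (C) we have $B_k=A_k$ by Lemma 2.1, and (2) and (3) follow as before. ∎

Writing out the convex combinations in (4) gives [6, Theorem 3.8], with two corrections to the printed statement. First, the weights cannot be required to sum to one for each objective separately, as $f_1=x$, $f_2=-2x$, $g_1=-1$ shows. Second, the complementarity condition must involve $g_j$ rather than $\nabla_1g_j$, as the minimization of $x$ subject to $-x\le0$ shows.

We finish with the two examples announced in Section 1. In both, $l=m=1$, $\mathcal V_1=\{0\}$ and $\bar x=0$, and the constraint is inactive at $\bar x$. The conclusion of Theorem 3.1 would therefore require $\nabla_1f_1(0,u)=0$ for some $u\in\mathcal U_1$.

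**Example 3.4** (Concavity at $\bar x$ alone is not enough). Let $n=2$, $\mathcal U_1=[0,2\pi]$, $g_1=-1$ and

$$
f_1(x,u)=x_1\cos u+x_2\sin u.
$$

Then (A) holds, $f_1(0,\cdot)=0$ is concave, and $\psi_1(x)=\|x\|$ is minimal at $0$. But $\|\nabla_1f_1(0,u)\|=1$ for every $u$.

**Example 3.5** (Continuity of the gradients in $x$ alone is not enough). Let $n=1$, $\mathcal U_1=[0,1]$, $g_1=x-1$ and

$$
f_1(x,u)=-u^2-\frac{x}{10}+\frac{ux\sqrt{|x|}}{u^2+|x|},\qquad f_1(0,0)=0.
$$

The last term is at most $|x|/2$ in absolute value, so $f_1$ is continuous. For each fixed $u$, that term is continuously differentiable in $x$, with derivative zero at $x=0$.

For $x\ne0$, the term equals $x\varphi(u/\sqrt{|x|})$, where $\varphi(s)=s/(1+s^2)=\operatorname{Re}\,(s+\mathrm i)^{-1}$. Since $|\varphi''|\le2$, the function $f_1(x,\cdot)$ is concave. So is $f_1(0,u)=-u^2$, and thus (C) holds.

Finally, $\psi_1(0)=0$, while

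$$
f_1(x,0)=-\frac{x}{10}\ge0\quad(x\le0),\qquad f_1\Big(x,\frac{\sqrt x}{2}\Big)=\frac{x}{20}>0\quad(0<x\le1).
$$

Hence $0$ minimizes $\psi_1$ on $F=(-\infty,1]$. But $\nabla_1f_1(0,u)=-1/10$ for every $u$.
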